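\documentclass[11pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\ed}{\mathsf{ed}}
\newcommand{\pad}{\mathsf{pad}}
\newcommand{\waste}{\mathsf{waste}}
\newcommand{\HSC}{\ensuremath{\mathsf{HSC}}}
\newcommand{\QOV}{\ensuremath{\exists\forall\exists\exists\mathsf{OV}}}

\title{Simpler Lower Bounds for 1-Center in Various Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete 1-center problem asks which of $n$ given points is closest to its farthest neighbor. We give short proofs of the two main lower bounds of Abboud, Bateni, Cohen-Addad, Karthik C.~S., and Seddighin for this problem. Let $d$ denote the dimension or string length.
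\begin{itemize}
\item \textbf{Logarithmic $d$.} Under the Hitting Set Conjecture, the problem needs essentially quadratic time in the $\ell_p$, Ulam, and binary edit metrics. Earlier proofs for the edit metric embed the Hamming cube isometrically, using random separators or synchronization strings. We use the two blocks $0110$ and $1001$ instead, and obtain the best known length $d=O(\log n)$.
\item \textbf{Linear $d$.} Under Quantified SETH, the binary edit metric needs essentially quartic time when $d=n$. The original proof invokes the reduction of Bringmann and K\"unnemann. We replace it by an argument that counts zeros.
\end{itemize}
The reductions are explicit and deterministic, and use only textbook properties of edit distance.
\end{abstract}

\section{Introduction}

A natural way to summarize a finite set of points is to pick the member whose farthest neighbor is nearest. This is the \emph{discrete 1-center} problem, and computing all pairwise distances solves it. Abboud, Bateni, Cohen-Addad, Karthik C.~S., and Seddighin~\cite{ABC} showed that, under the Hitting Set Conjecture (\HSC), no algorithm is polynomially faster in the $\ell_p$, Ulam, or edit metric.

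The difficult case is the edit metric on binary strings, where a few insertions can shift whole gadgets against each other. The known proofs rule this out by building an isometric copy of the Hamming cube, which requires markers that resist every possible shift. Yet the reduction only needs to know whether a distance exceeds one fixed threshold. This suggests a question.
\begin{center}
\emph{Can the hardness of 1-center be proved without controlling shifts?}
\end{center}

\subsection{Our Results}

It can. We reprove the main theorem of~\cite{ABC} in the following form.

\begin{theorem}[see Theorem~\ref{thm:lp} and Corollaries~\ref{cor:ulam} and~\ref{cor:edit}]\label{thm:main}
Assume \HSC. Consider the $\ell_p$-metric on $\{0,1\}^d$ with $p\in\mathbb R_{\ge1}\cup\{0\}$, the Ulam metric on permutations of $[d]$, or the edit metric on $\{0,1\}^d$. For each $\eps>0$ there is $c>1$ such that discrete 1-center on $n$ points with $d=c\log n$ cannot be solved in time $n^{2-\eps}$.
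\end{theorem}

For the edit metric, \cite{ABC} obtain $d=c\log n\log\log n$; the length $c\log n$ was first reached in~\cite{BDG}. Our proof sets the threshold at the difference of two string lengths. Being within the threshold then just means being a subsequence, and a pigeonhole argument shows that subsequences express set intersection. A fixed suffix makes the lengths equal afterwards. In all three metrics, we also replace the specially built extra point of~\cite{ABC} by the encoding of the empty set.

The same suffix helps us prove the second lower bound of~\cite{ABC} from scratch.

\begin{theorem}[see Theorem~\ref{thm:quartic}]\label{thm:second}
Assume Quantified SETH. For each $\eps>0$, discrete 1-center on $n$ binary strings of length $n$ in the edit metric cannot be solved in time $n^{4-\eps}$.
\end{theorem}

We do not revisit the approximation algorithm or the listing lower bounds of~\cite{ABC}.

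\subsection{Related Work}

\paragraph*{Embeddings into string metrics.}
Rubinstein~\cite{Rub} transferred hardness from the Hamming metric to the edit metric through a near-isometric random embedding, and~\cite{ABC} use an isometric one with random separators. Bhattacharya et al.~\cite{BDG} achieve constant rate using synchronization strings. These embeddings have many other applications, which our construction does not recover. Reductions from set disjointness to subsequence containment appear in communication complexity; see DiCicco and Reichman~\cite{DR}.

\paragraph*{Hardness of edit distance.}
Backurs and Indyk~\cite{BI} reduced Orthogonal Vectors to edit distance. Bringmann and K\"unnemann~\cite{BK} did so over the binary alphabet, with three nested applications of an alignment gadget. We borrow two ideas from these papers: guarding a string with long runs, and giving every vector a fallback match of fixed cost. Gorbachev~\cite{Gor} proves hardness of \emph{weighted} binary edit distance by letting one letter act as a deletable wildcard, which simulates matching with bounded gaps. Zeros play that role in our Lemma~\ref{lem:ov}, with unit costs.

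\paragraph*{Hardness of 1-center.}
The plan of splitting the points into facilities and clients, with an extra point that disqualifies the clients, is from~\cite{ABC}. So is the pairing of four set families in Theorem~\ref{thm:quartic}. Our Hamming and Ulam gadgets are small variations on theirs. Fischer et al.~\cite{FGHK} prove tight conditional bounds for long permutations in the Ulam metric.

Recent preprints report that the Exponential Time Hypothesis is false (see~\cite{Gas}). This would also refute any form of Quantified SETH that includes SETH. Our reductions are unconditional, and we state Theorem~\ref{thm:quartic} so that it applies to set families over a universe of any size.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:small} contains the entire proof of Theorem~\ref{thm:main}, and Section~\ref{sec:large} proves Theorem~\ref{thm:second}.

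\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Discrete 1-center]
The input is a finite set $P$ in a space with metric $\Delta$. The \emph{cost} of $x\in P$ is $\max_{y\in P}\Delta(x,y)$. The task is to output a point of $P$ of least cost.
\end{definition}

\begin{definition}[\HSC~\cite{AWW}]
In Hitting Set we are given families $\mathcal A,\mathcal B$ of $n$ subsets of $[m]$ each, and ask whether some $S\in\mathcal A$ meets every $T\in\mathcal B$. The conjecture is that for each $\eps>0$ there is $c>1$ such that the case $m=c\log n$ cannot be solved in time $n^{2-\eps}$.
\end{definition}

\begin{definition}[\QOV]
Given families $\mathcal A,\mathcal B,\mathcal C,\mathcal D$ of $n$ subsets of $[m]$ each, decide whether
\[
\exists A\in\mathcal A\ \ \forall B\in\mathcal B\ \ \exists C\in\mathcal C\ \ \exists D\in\mathcal D:\quad A\cap B\cap C\cap D=\emptyset.
\]
\end{definition}

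We use one case of Quantified SETH~\cite{BC} (see also~\cite[Hypothesis 3.4]{FGHK}): for each $\eps>0$ there is $k$ such that no $O(2^{(1-\eps)N})$-time algorithm evaluates $k$-CNFs whose $N$ variables form four equal groups quantified $\exists\forall\exists\exists$.

Throughout, $a,b\in\{0,1\}^m$ are the characteristic vectors of $S,T\subseteq[m]$, and a bar denotes bitwise complement. The edit distance $\ed(x,y)$ is the least number of insertions, deletions, and substitutions that turn $x$ into $y$. The Ulam metric is its restriction to permutations. We use three textbook facts.
\begin{itemize}
\item[(E1)] $\ed(x,y)\ge|y|-|x|$, with equality if and only if $x$ is a subsequence of $y$.
\item[(E2)] $\ed(xz,yz)=\ed(x,y)$.
\item[(E3)] $\ed(x_1\cdots x_t,y)$ is the minimum of $\sum_i\ed(x_i,y_i)$ over all ways to cut $y=y_1\cdots y_t$ into possibly empty pieces.
\end{itemize}

\section{Lower Bounds for Exact 1-center}

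\subsection{Quadratic Hardness when $d=O(\log n)$ in $\ell_p$ and String Metrics}\label{sec:small}

An \emph{intersection gadget} consists of a radius $r$ and two maps $f,g$ from subsets of $[m]$ to points, computable in time polynomial in $m$, such that for all $S,S',T\subseteq[m]$,
\[
\Delta(f(S),f(S'))\le r
\qquad\text{and}\qquad
\Delta(f(S),g(T))\le r\iff S\cap T\ne\emptyset.
\]

\begin{lemma}\label{lem:gadget}
Theorem~\ref{thm:main} holds for each of its metrics that has intersection gadgets of dimension $O(m)$.
\end{lemma}
\begin{proof}
Given a Hitting Set instance, let $P=f(\mathcal A\cup\{\emptyset\})\cup g(\mathcal B)$. The point $f(\emptyset)$ is farther than $r$ from every $g(T)$, so it and every $g(T)$ have cost above $r$. A point $f(S)$ has cost at most $r$ exactly when $S$ meets every $T\in\mathcal B$. Hence we can decide the instance by finding a 1-center and computing its cost.

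For the parameters, assume $\eps<1$ and take $m=O(\log n)$ as given by \HSC{} for $\eps/2$. If $|P|<\sqrt n$, use brute force. Otherwise the dimension is at most $c\log|P|$ for a constant $c$, and a common suffix (of new letters, for permutations) makes it exactly that. As $|P|\le2n+1$, a 1-center algorithm with exponent $2-\eps$ solves Hitting Set in time $O(n^{2-\eps})$, a contradiction.
\end{proof}

\begin{theorem}[Hardness in $\ell_p$-metrics]\label{thm:lp}
Theorem~\ref{thm:main} holds for the $\ell_p$-metrics.
\end{theorem}
\begin{proof}
On binary vectors the $\ell_p$-distance is an increasing function of the Hamming distance, so it suffices to treat the latter. Let
\[
f(S)=a\;\bar a\;0^m\;0,\qquad g(T)=b\;0^m\;\bar b\;1.
\]
Their distance is $|S\triangle T|+(m-|S|)+(m-|T|)+1=2m+1-2|S\cap T|$. Two values of $f$ differ in at most $2m$ positions. This is an intersection gadget with $r=2m$.
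\end{proof}

\begin{corollary}[Hardness in the Ulam metric]\label{cor:ulam}
Theorem~\ref{thm:main} holds for the Ulam metric.
\end{corollary}
\begin{proof}
In the gadget above, replace bit $i$ by the triple $(3i-2,3i-1,3i)$ if it is $0$, and by the reversed triple if it is $1$. Vectors at Hamming distance $h$ become permutations that differ in $2h$ positions. A common subsequence keeps at most one letter of each of the $h$ oppositely ordered triples, so at least $2h$ letters must be edited. Thus all distances double, and we double $r$.
\end{proof}

\begin{remark}
The proof applies equally if the Ulam distance is defined as $d$ minus the length of a longest common subsequence. The swapped pairs of~\cite{ABC} suffice for that definition, but are not exact when substitutions are allowed, since $\ed(1234,2143)\le3$.
\end{remark}

For the edit metric, the key observation is the following.

\begin{lemma}\label{lem:subseq}
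Let $x(S)=0\,a_1\,0\,a_2\,0\cdots0\,a_m\,0$. Let $y(T)$ consist of $m$ blocks, where block $i$ is $0110$ if $i\in T$ and $1001$ otherwise. Then $x(S)$ is a subsequence of $y(T)$ if and only if $S\cap T\ne\emptyset$.
\end{lemma}
\begin{proof}
If $i\in S\cap T$, cut $x(S)$ into the $m$ pieces
\[
(0a_1)\cdots(0a_{i-1})\,(010)\,(a_{i+1}0)\cdots(a_m0).
\]
Both kinds of block have $00$, $01$, and $10$ as subsequences, and block $i$ has $010$. So each piece fits in its own block.

Conversely, fix an occurrence of $x(S)$ in $y(T)$, and number the separating zeros of $x(S)$ by $0,\dots,m$. Take the least $i$ such that separator $i$ lands in the first $i$ blocks. It exists because $i=m$ qualifies, and it is not $0$. Separator $i-1$ lands beyond the first $i-1$ blocks, so all of $0a_i0$ lands in block $i$. Neither kind of block has $000$ as a subsequence, and $1001$ does not have $010$. Hence $i\in S\cap T$.
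\end{proof}

It remains to make the lengths equal. For a binary string $x$ of length at most $L$, put
\[
\pad_L(x)=x\;0^{2L}\;1^{2L}\;0^{L-|x|}\in\{0,1\}^{5L}.
\]

\begin{lemma}\label{lem:pad}
If $|x|\le|y|\le L$ and $k=|y|-|x|$, then $\ed(\pad_L(x),\pad_L(y))=\ed(x,y)+k$.
\end{lemma}
\begin{proof}
For the upper bound, edit $x$ into $y$ and delete $k$ trailing zeros. For the lower bound, let $N=2L$, and note that $N\ge\ed(x,y)+k$. By (E2) and (E3), the distance equals
\[
\ed(x0^N,w)+\ed(1^N0^k,w')\qquad\text{for some cut }ww'=y0^N1^N.
\]
Say the cut is $e$ positions away from the end of $y0^N$. By the triangle inequality and (E2), the first term is at least $\ed(x,y)-e$. So it suffices to show that the second is at least $\min\{k+e,N\}$.

If $|w'|=N-e$, this follows by comparing lengths. Otherwise $w'$ ends in $0^{\min\{e,N\}}1^N$. If one of the $k$ zeros of $1^N0^k$ is left unedited, the last $N$ ones of $w'$ must all be created to its right, at cost $N$. If none is, then $k$ operations destroy these zeros and at least $\min\{e,N\}$ other operations create the zeros of $w'$.
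\end{proof}

\begin{corollary}[Hardness in the edit metric]\label{cor:edit}
Theorem~\ref{thm:main} holds for the edit metric.
\end{corollary}
\begin{proof}
Let $f(S)=\pad_{4m}(x(S))$ and $g(T)=\pad_{4m}(y(T))$, and let $k=|y(T)|-|x(S)|=2m-1$. By Lemma~\ref{lem:pad}, (E1), and Lemma~\ref{lem:subseq},
\[
\ed(f(S),g(T))\le2k\iff\ed(x(S),y(T))\le k\iff S\cap T\ne\emptyset.
\]
Two values of $f$ differ in at most $m\le2k$ positions. This is an intersection gadget of dimension $20m$ with $r=2k$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Quartic Hardness when $d=n$ in the Edit Metric}\label{sec:large}

Above, we compared edit distance with the difference in length. We now compare it with the difference in the number of zeros. The next lemma replaces the result of~\cite{BK} used in~\cite{ABC}.

\begin{lemma}\label{lem:ov}
Let $\ell=18nm$. Lists $\mathcal S$ and $\mathcal T$ of $n$ subsets of $[m]$ can be encoded separately, in time $O(\ell)$, as strings $X(\mathcal S)\in\{0,1\}^{3\ell}$ and $Y(\mathcal T)\in\{0,1\}^{\ell}$ such that, for some $\tau=\tau(n,m)\ge0$:
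\begin{itemize}
\item[(i)] $\ed(X(\mathcal S),Y(\mathcal T))\le\tau$ if and only if some $S\in\mathcal S$ and $T\in\mathcal T$ are disjoint;
\item[(ii)] $\ed(X(\mathcal S),y)>\tau$ for every string $y$ with exactly two zeros.
\end{itemize}
\end{lemma}
\begin{proof}
Let $z(x)$ count the zeros of $x$, and put $\waste(x,y)=\ed(x,y)-z(x)+z(y)$. An edit lowers $z$ by at most one. So waste is a nonnegative integer, and it vanishes exactly when $y$ arises from $x$ by deleting zeros and turning zeros into ones. Since $z$ is additive, (E3) holds for waste too. Define
\[
u(S)=1\,0^{1-a_1}\,1\,0^{1-a_2}\cdots1\,0^{1-a_m}\,1,\qquad
v(T)=1\,0^{b_1}\,1\,0^{b_2}\cdots1\,0^{b_m}\,1.
\]
Then:
\begin{itemize}
\item[(a)] $\waste(u(S),v(T))=0$ if and only if $S\cap T=\emptyset$. Indeed, both strings have $m+1$ ones, so zeros can only be deleted, and this succeeds exactly when $b_i\le1-a_i$ for all $i$.
\item[(b)] $\waste(u(S),1^m)\le1$, by deleting all the zeros and a single one.
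\item[(c)] $\waste(0^t,y)=0$ whenever $|y|\le t$.
\end{itemize}
Let $Z=00\,1^m\,00$, and call its run of ones a \emph{filler}. Set
\begin{align*}
X&=0^{\ell}\;u(S_1)\;0^{2m+5}\;u(S_2)\;0^{2m+5}\cdots u(S_n)\;0^{\ell},\\
Y&=Z^n\;v(T_1)\;Z\;v(T_2)\;Z\cdots v(T_n)\;Z^n.
\end{align*}
The lengths are at most $2\ell+n(4m+6)$ and $n(5m+13)$. Append zeros to make them $3\ell$ and $\ell$. The numbers of ones, and hence of zeros, now depend only on $n$ and $m$. Put $\tau=z(X)-z(Y)+n-1\ge0$. Part (ii) holds because $\ed(X,y)\ge z(X)-2$ and $z(Y)\ge8n$. Part (i) says that $\waste(X,Y)<n$ exactly when there is a disjoint pair.

Suppose $S_i\cap T_j=\emptyset$. Align $u(S_i)$ with $v(T_j)$. Align the other strings $u(\cdot)$, in order, with the nearest $i-1$ fillers on its left and the nearest $n-i$ on its right. The gaps between these pieces of $Y$ have length at most $2m+5$, and the two ends have length at most $\ell$. By (c), the runs of zeros around the strings $u(\cdot)$ absorb them without waste. By (a) and (b), the total waste is at most $n-1$.

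Conversely, suppose $\waste(X,Y)<n$. By (E3), $\waste(u(S_i),w)=0$ for some $i$ and some substring $w$ of $Y$. Like $u(S_i)$, the string $w$ begins and ends with $1$, has no two adjacent zeros, and has at least $m+1$ ones. The first two properties place $w$ inside a single filler or a single $v(T_j)$. The third then forces $w=v(T_j)$. By (a), $S_i\cap T_j=\emptyset$.
\end{proof}

\begin{theorem}[Quartic hardness in the edit metric]\label{thm:quartic}
Let $0<\eps<1$. If discrete 1-center on $d$ binary strings of length $d$ in the edit metric can be solved in time $d^{4-\eps}$, then \QOV{} can be solved in time $O((nm)^{4-\eps})$, and Quantified SETH fails.
\end{theorem}
\begin{proof}
Assume $n\ge2$, take $\ell,\tau$ from Lemma~\ref{lem:ov}, and put $d=15\ell$ and $r=\tau+2\ell$. Form $P\subseteq\{0,1\}^d$ by applying $\pad_{3\ell}$ to the following strings:
\begin{itemize}
\item a \emph{facility} $Y\big((A\cap C)_{C\in\mathcal C}\big)$ for each $A\in\mathcal A$;
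\item a \emph{client} $X\big((B\cap D)_{D\in\mathcal D}\big)$ for each $B\in\mathcal B$;
\item enough \emph{dummies}, which are strings of length $\ell$ with exactly two zeros, to make $|P|=d$.
\end{itemize}
Since $2n<d\le\binom\ell2$, there are enough dummies and at least one is used.

By Lemma~\ref{lem:pad}, facilities and dummies remain within distance $\ell\le r$ of each other, while padding adds exactly $2\ell$ to their distances from clients. By Lemma~\ref{lem:ov}(ii), every dummy is farther than $r$ from every client, so both have cost above $r$. By Lemma~\ref{lem:ov}(i), the facility of $A$ has cost at most $r$ exactly when for every $B$ there are $C,D$ with $A\cap B\cap C\cap D=\emptyset$. Thus the cost of a 1-center decides the instance. Building $P$ and computing that cost take time $O(d^3)$, so the total is $O((nm)^{4-\eps})$.

The last assertion is the usual split-and-list argument~\cite{Wil}. Given a $k$-CNF with four groups of $N/4$ variables, list for each assignment to each group the set of clauses in which it makes no literal true. Four assignments satisfy the formula exactly when their sets have empty intersection. This gives an equivalent \QOV{} instance with $n=2^{N/4}$ and $m=O(N^k)$, which we solve in time $2^{(1-\eps/4)N}N^{O(k)}$ for every fixed $k$.
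\end{proof}

\end{document}
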